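\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Reservoir kernels and optimal approximation\\ of fading memory filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The universality theorem for the Volterra reservoir kernel is strengthened to a sharp quantitative statement. For every monotone fading memory norm, $n$ sections of this one kernel approximate the Lipschitz filters as well as the best $n$-dimensional linear space, up to an absolute constant. For weighted supremum norms, the smallest readout that reaches a prescribed accuracy is determined as well, uniformly in the weights, the input dimension, and the kernel parameters. Its norm is always at least exponential in the inverse accuracy. A second recursively computable kernel is then constructed whose readouts are optimal among all bounded kernels, up to a constant factor in the accuracy, for all weights that decay at most exponentially. Ridge regression with this kernel forecasts at the minimax rate along arbitrary input trajectories. The Volterra kernel does so for long memory but provably not for short memory.
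\end{abstract}

\begin{IEEEkeywords}
Reservoir computing, Volterra reservoir kernel, fading memory, universal kernel, Jackson theorem, Kolmogorov width, kernel ridge regression, minimax rate.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{ilters} with the {\bfi fading memory property (FMP)} are the standard model for input/output systems that gradually forget their past. Boyd and Chua~\cite{BC} showed that finite Volterra series approximate them uniformly. In {\bfi reservoir computing}, one tries to obtain such approximations from a fixed state-space system by training only a linear readout.

Gonon, Grigoryeva, and Ortega~\cite{GGO} built an infinite-dimensional reservoir whose state contains all Volterra monomials. The inner product of two of its states, called the {\bfi Volterra reservoir kernel}, obeys a scalar recursion. Their main theorem says that this kernel is {\bfi universal}: its sections span a dense subspace of the FMP functionals with uniformly bounded inputs. The kernel has since been used in next-generation reservoir computing~\cite{GLO}, other universal kernels for fading memory systems appear in~\cite{HCS}, and exact state-affine realizations are characterized in~\cite{DOPR}.

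The proof in~\cite{GGO} rests on the Stone--Weierstrass theorem and leaves two questions open. The first is how many sections a given accuracy requires. The second is how large the readout must be, which is the quantity that regularized regression penalizes. The quantitative results that we know of concern other settings. Bounds for randomly generated reservoirs assume additional regularity of the target~\cite{GGO2,CGGOT}. Pan, Hutter, and B\"olcskei~\cite{PHB} treat Lipschitz FMP filters with scalar inputs and exponential or polynomial weights, using ReLU networks adapted to the target, and prove optimality on an iterated logarithmic scale. Ridge regression with signature kernels is studied in~\cite{BK}, and minimax rates for Lipschitz operators in~\cite{AMP,Liu}. {\it Here we answer both questions for the Volterra kernel, with matching upper and lower bounds.}

\subsection{The Results}

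Section~\ref{sec:main} contains three theorems.
\begin{description}
\item[(i)] {\it The number of sections.} Suppose that $n$ balls of radius $e_n$ in some fading memory norm cover the input space. Then $n$ fixed sections approximate every FMP functional $H$ with error at most $7\omega(H,186e_n)$, where $\omega$ is the modulus of continuity. No $n$-dimensional space does better than $e_n/2$ on the Lipschitz class. As $e_n\to0$, this contains the universality theorem of~\cite{GGO}.
\item[(ii)] {\it The size of the readout.} For a weighted supremum norm with weights $w_j$, the logarithm of the least normalized readout norm that guarantees accuracy $\eps$ is
\[
\sum_{j:\,w_j>\eps}\Big(\log\frac1\lambda+\frac{d\,w_j}{\eps}\log\frac2\tau\Big),
\]
up to multiplication of $\eps$ by an absolute constant. Here $d$ is the input dimension and $\lambda,\tau$ are the kernel parameters. A single approximant is optimal for both (i) and (ii).
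\item[(iii)] {\it An optimal kernel.} For fast decaying weights, the readouts in (ii) are much larger than a good kernel needs. We give a recursive universal kernel without hyperparameters whose readouts no bounded kernel can improve, apart from a constant factor in $\eps$, whenever the weights decay at most exponentially.
\end{description}
Section~\ref{sec:forecast} derives the consequences for forecasting from one trajectory, with no stationarity or mixing assumption.

The main tool is a Jackson theorem on products of balls whose constants depend neither on the dimension nor on the number of factors. For one ball or sphere, a dimension-free theorem is due to Newman and Shapiro~\cite{NS}; see~\cite{Yudin,Ganzburg,Gorbachev} for other multivariate results. From this classical theory we take the passage from balls to spheres and the use of squared kernels. The new difficulty is to control the largest displacement over all lags at once, which we do with the finite propagation speed method of~\cite{CGT}. Monomials are recovered from sections by finite differences, as Mhaskar~\cite{Mhaskar} did for neural networks. The lower bound in (i) is classical~\cite{Lorentz}, and the one in (ii) multiplies dual measures, a device familiar from the study of approximate degree~\cite{BT}. In finite dimensions, exponentially large norms for analytic kernels already appear in~\cite{SZ,SSS}.

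\subsection{Notation, setup, and background}

\noindent{\bf Inputs and functionals.} Let $B$ be the closed unit ball of $\R^d$ for the Euclidean norm $\|\cdot\|$. We index input histories by lag, so that in $\z=(z_0,z_1,\ldots)$ the entry $z_j$ was received $j$ steps ago, and we put $T\z=(z_1,z_2,\ldots)$. Finite sequences are extended by zeros. The input space $\cK=B^{\N_0}$ is compact in the product topology. Causal time-invariant FMP filters correspond isometrically to functionals in $C^0(\cK)$ with the uniform norm $\|\cdot\|_\infty$. Vector outputs are treated componentwise. Inputs bounded by $M$, as in~\cite{GGO}, are covered by rescaling, which replaces $\tau$ below by $\tau M$.

\medskip\noindent{\bf The Volterra kernel.} Fix $0<\tau<1$ and $0<\lambda<\sqrt{1-\tau^2}$. The kernel of~\cite{GGO} is
\begin{equation}\label{eq:K}
K(\z,\z')=\sum_{k=0}^\infty\lambda^{2k}\prod_{j<k}\frac1{1-\tau^2\langle z_j,z_j'\rangle}.
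\end{equation}
Its $k$th term lies in $(0,q^k]$, where $q=\lambda^2/(1-\tau^2)<1$, so $K\le\kappa^2:=1/(1-q)$. We write $K_\z=K(\z,\cdot)$ for its sections and $\HH$ for its reproducing kernel Hilbert space (RKHS). For any kernel with a feature map $\Phi$, the RKHS norm of $f$ is the least norm of a vector $W$ with $f=\langle W,\Phi(\cdot)\rangle$~\cite[Theorem 4.21]{SC}. We therefore call it the {\bfi readout norm}.

\medskip\noindent{\bf Fading memory norms.} Let $\nu$ be a norm on the bounded real sequences such that $\nu(a)\le\nu(a')$ whenever $|a_j|\le|a_j'|$ for all $j$. Assume that $\nu(1,1,\ldots)=1$ and that $\nu(\mathbf 1_{\{j\ge N\}})\to0$ as $N\to\infty$. We call $\|\z\|_\nu=\nu((\|z_j\|)_j)$ a {\bfi fading memory norm}. It induces the product topology on $\cK$. Examples are the weighted $\ell^p$ norms and the {\bfi weighted supremum norms}
\[
\|\z\|_w=\sup_jw_j\|z_j\|,
\]
where a {\bfi weighting sequence} $w$ is positive and nonincreasing, with $w_0=1$ and $w_j\to0$. Define
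\[
\omega_\nu(H,\delta)=\sup\{|H(\z)-H(\z')|:\|\z-\z'\|_\nu\le\delta\}.
\]
Let $\Lip_\nu$ consist of the $1$-Lipschitz functionals with $\|H\|_\infty\le1$; we write $\Lip_w$ in the case of $\|\cdot\|_w$. The {\bfi covering radius} $e_n>0$ is the least $\delta$ such that $n$ closed $\|\cdot\|_\nu$-balls of radius $\delta$ centered in $\cK$ cover $\cK$. By compactness, it is attained and tends to zero.

\section{The approximation rates of reservoir kernels}\label{sec:main}

\subsection{The Volterra kernel is optimally universal}

\noindent{\bf Approximation at a given resolution.} Our basic estimate involves no norm on the inputs. A {\bfi resolution} is a sequence $r\in(0,1]^{\N_0}$ for which $J=\{j:r_j<1\}$ is finite. Put
\[
\Omega(H,r)=\sup\{|H(\z)-H(\z')|:\|z_j-z_j'\|\le r_j\ \forall j\}.
\]

\begin{proposition}[Jackson theorem for the Volterra kernel]\label{prop}
Let $r$ be a resolution, let $s=\sum_{j\in J}1/r_j$, and let $\ell\ge0$ be an integer larger than every element of $J$. There are at most $\prod_{j\in J}(68/r_j)^d$ sections of $K$ and a linear map $A$ from $C^0(\cK)$ into their span such that, for all $H\in C^0(\cK)$,
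\begin{align}
\|H-AH\|_\infty&\le7\,\Omega(H,r),\label{eq:err}\\
\|AH\|_\HH&\le\sqrt{1-\lambda^2}\,\lambda^{-\ell}(2/\tau)^{120ds}\|H\|_\infty.\label{eq:norm}
\end{align}
\end{proposition}
\noindent Appendix~\ref{app:prop} contains the proof. A suitable choice of $r$ gives the main theorem.

\begin{theorem}[Optimal universality]\label{thm:sections}
Let $\|\cdot\|_\nu$ be any fading memory norm and let $n\ge1$.
\begin{description}
\item[(i)] There are $n$ sections of $K$ and a linear map $A_n$ from $C^0(\cK)$ into their span such that
\[
\|H-A_nH\|_\infty\le7\,\omega_\nu(H,186\,e_n),\quad H\in C^0(\cK).
\]
\item[(ii)] Every linear space $\mathcal V$ of functions on $\cK$ with $\dim\mathcal V\le n$ satisfies
\[
\sup_{H\in\Lip_\nu}\inf_{f\in\mathcal V}\|H-f\|_\infty\ge e_n/2.
\]
\end{description}
\end{theorem}
\noindent This is proved in Appendix~\ref{app:sections}.

\begin{remark}
Every $H\in C^0(\cK)$ is uniformly continuous, so $A_nH\to H$, and the universality of $K$ follows. Partitions of unity adapted to $\nu$ are well known to reach the order $e_n$. The point of the theorem is that the sections of one analytic kernel reach it too, for every $\nu$, with constants independent of $n$, $d$, $\nu$, $\lambda$, and $\tau$.
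\end{remark}

\subsection{The size of the Volterra readout}

For a weighting sequence $w$ and $\delta>0$, let $\ell(\delta)$ be the number of lags with $w_j>\delta$, and set
\begin{align*}
V(\delta)&=\prod_{j<\ell(\delta)}(w_j/\delta)^d,\\
\Gamma(\delta)&=\sum_{j<\ell(\delta)}\Big(\log\frac1\lambda+\frac{d\,w_j}\delta\log\frac2\tau\Big).
\end{align*}
Products of the type $V$ also govern the entropy estimates in~\cite{PHB}.

\begin{theorem}[Sharp readout bounds]\label{thm:readout}
Let $w$ be any weighting sequence and let $0<\eps<1/240$.
\begin{description}
\item[(i)] There are at most $V(\eps/476)$ sections of $K$ whose span contains, for each $H\in\Lip_w$, a function $f$ with $\|H-f\|_\infty\le\eps$ and
\[
\|f\|_\HH\le\sqrt{1-\lambda^2}\,e^{\Gamma(\eps/840)}.
\]
\item[(ii)] A linear space that approximates all of $\Lip_w$ within $\eps$ has dimension at least $V(2\eps)$. Moreover, there is $H\in\Lip_w$ such that every $f\in\HH$ with $\|H-f\|_\infty\le\eps$ satisfies
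\[
\|f\|_\HH\ge\sqrt{1-\lambda^2}\,e^{\Gamma(240\eps)}.
\]
\end{description}
\end{theorem}
\noindent See Appendix~\ref{app:readout} for the proof.

\begin{remark}\label{rem:barrier}
Since $\kappa^2\ge1/(1-\lambda^2)$, the normalized kernel $K/\kappa^2$ needs readouts of norm at least $2^{d/(240\eps)}$, however $\lambda$ and $\tau$ are tuned. Note also that (i) controls the readout norm and not the coefficients of the individual sections. These may be large, because our centers lie close to $\mathbf 0$. Centers supplied by data are considered in Section~\ref{sec:forecast}.
\end{remark}

\subsection{A recursive kernel with optimal readouts}

The barrier in Remark~\ref{rem:barrier} can be removed without giving up recursive computation. For $m\ge1$ and $x,y\in B$, let
\[
g_m(x,y)=\frac{\mathrm{vol}\big((x+2^{-m}B)\cap(y+2^{-m}B)\big)}{\mathrm{vol}(2^{-m}B)}.
\]
This radial kernel is known as Euclid's hat~\cite{Gneiting}. For $d=1$ it equals $(1-2^{m-1}|x-y|)_+$. Put $G_0=1$, and let $G_m$ be the unique bounded solution of the contractive recursion
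\begin{multline}\label{eq:G}
G_m(\z,\z')=\tfrac12G_{m-1}(\z,\z')\\
+\tfrac12g_m(z_0,z_0')\,G_m(T\z,T\z').
\end{multline}
We call $G=\sum_{m\ge0}2^{-m-1}G_m$ the {\bfi multiscale kernel}. It compares older inputs at coarser scales. Along a trajectory, \eqref{eq:G} fills the Gram matrix with one update per entry and scale, and dropping the scales beyond $m$ changes each entry by at most $2^{-m-1}$.

For a kernel $L$ on $\cK$ with RKHS norm $\|\cdot\|_L$, define
\[
R_L(\eps)=\sup_{H\in\Lip_w}\inf\{\|f\|_L:\|H-f\|_\infty\le\eps\}.
\]

\begin{theorem}[Optimality among all kernels]\label{thm:G}
The kernel $G$ is continuous and universal, and $G(\z,\z)=1$. Let $w$ be any weighting sequence, let $L$ be any kernel with $L(\z,\z)\le1$ on $\cK$, and let $0<\eps<1$. Then
\begin{align}
R_G(\eps)^2&\le8\eps^{-2}V(\eps/6),\label{eq:RG}\\
R_L(\eps)^2&\ge\eps^2V(4\eps)\quad\text{if }\eps\le1/2.\label{eq:RL}
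\end{align}
If $w_j\ge e^{-bj}$ for some $b>0$ and all $j$, then
\[
R_G(\eps)\le R_L(e^{-5b}\eps/24)\quad\text{for }\eps\le e^{-10b}.
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{app:G}. The competitor $L$ may be designed for the given $w$ and $\eps$, while $G$ depends on neither.

\section{Forecasting illustration}\label{sec:forecast}

A system at rest is driven by arbitrary inputs $u_1,\ldots,u_n\in B$, so that its history at time $t$ is $\z^t=(u_t,\ldots,u_1,0,\ldots)$. We observe $Y_t=H(\z^t)+\xi_t$, where the $\xi_t$ are martingale differences with $\E\xi_t^2\le1$. A {\bfi forecaster} computes $\widehat Y_t$ from the inputs and from $Y_1,\ldots,Y_{t-1}$. Its worst-case error is
\[
\mathcal E_n=\sup\Big(\frac1n\sum_{t=1}^n\E\big(\widehat Y_t-H(\z^t)\big)^2\Big)^{1/2},
\]
where the supremum runs over $H\in\Lip_w$, the inputs, and the noise. The {\bfi ridge forecaster} with kernel $L$ and parameter $\gamma>0$ is $\widehat Y_t=f_{t-1}(\z^t)$, where $f_t$ minimizes
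\[
\mathcal J_t(f)=\sum_{i\le t}\big(f(\z^i)-Y_i\big)^2+\gamma\|f\|_L^2.
\]

\begin{theorem}[Forecasting rates]\label{thm:forecast}
Let $n\ge2$ and define $\delta_n\in(0,1)$ by $V(\delta_n)=n$.
\begin{description}
\item[(i)] Every forecaster has $\mathcal E_n\ge\delta_n/10$.
\item[(ii)] If $w_j\ge e^{-bj}$ for all $j$, the ridge forecaster with kernel $G$ and $\log\gamma=\sqrt{8b\log(n)/d}$ has $\mathcal E_n\le11e^{17b/d}\delta_n$.
\item[(iii)] The ridge forecaster with kernel $K$ and $\gamma=\kappa^2\sqrt n$ has $\mathcal E_n^2\le2\eps^2+3\kappa^2n^{-1/4}$ for every $0<\eps<1/240$ with $\Gamma(\eps/840)\le\frac18\log n$.
\item[(iv)] There are $c>0$ and $n_0$, depending only on $d,\lambda,\tau$, such that the ridge forecaster with kernel $K$ has $\mathcal E_n\ge c/\log n$ for all $n\ge n_0$ and all $\gamma>0$.
\end{description}
\end{theorem}
\noindent Appendix~\ref{app:forecast} gives the proof.

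Table~\ref{tab} evaluates the bounds for the usual weights. For $w_j=e^{-bj}$ and $x>0$, the number $\log V(e^{-x})$ lies between $dx^2/(2b)$ and $d(x+b)^2/(2b)$. For $w_j=(1+j)^{-p}$, we have $\log V(\delta)\sim dp\,\delta^{-1/p}$ and may take $b=p$. A transition occurs at $p=1$. The Volterra forecaster is minimax optimal for $p<1$. For $p>1$ and for exponential weights it stalls at $1/\log n$, while $G$ remains optimal.

\begin{table*}[t]
\centering
\caption{Exact orders for fixed $d,\lambda,\tau$. The columns for $G$ are best possible. In the entry marked $\ast$, our bounds differ by a factor $\log\log n$.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccccc}
\hline
Weights $w_j$ & $\log$(number of sections) & $\log R_K(\eps)$ & $\log R_G(\eps)$ & $\mathcal E_n$ for $K$ & $\mathcal E_n$ for $G$\\
\hline
$e^{-bj}$ & $\log^2(1/\eps)$ & $\eps^{-1}$ & $\log^2(1/\eps)$ & $(\log n)^{-1}$ & $\exp(-\sqrt{2b\log(n)/d})$\\
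$(1+j)^{-p}$, $p>1$ & $\eps^{-1/p}$ & $\eps^{-1}$ & $\eps^{-1/p}$ & $(\log n)^{-1}$ & $(\log n)^{-p}$\\
$(1+j)^{-1}$ & $\eps^{-1}$ & $\eps^{-1}\log(1/\eps)$ & $\eps^{-1}$ & $\ast$ & $(\log n)^{-1}$\\
$(1+j)^{-p}$, $0<p<1$ & $\eps^{-1/p}$ & $\eps^{-1/p}$ & $\eps^{-1/p}$ & $(\log n)^{-p}$ & $(\log n)^{-p}$\\
\hline
\end{tabular}
\end{table*}

\section{Conclusions}

We have determined the two costs of universal approximation with the Volterra reservoir kernel. The number of sections is optimal for every fading memory norm. The logarithm of the readout norm has the optimal order for long memory but not for short memory, and a multiscale recursion repairs this defect.

Two questions remain. Proposition~\ref{prop} bounds the readout for every fading memory norm, but our matching lower bound covers only the weighted supremum norms. Also, Theorem~\ref{thm:forecast}(iv) keeps $\lambda$ and $\tau$ fixed, and we do not know how much is gained by letting them depend on the sample size.

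\appendix

\subsection{Polynomials on products of balls}

A multi-index $\alpha=(\alpha_j)_{j\ge0}$ has blocks $\alpha_j\in\N_0^d$, finitely many of them nonzero, and $|\cdot|$ denotes the sum of the entries. A set of multi-indices is {\bfi lower} if it contains every $\beta\le\alpha$ along with $\alpha$.

We use the following standard fact, called {\bfi finite propagation speed}~\cite{CGT}. If $\mathcal D$ is the nonnegative Laplacian of a closed Riemannian manifold and $\phi\in L^2$, then $\cos(t\sqrt{\mathcal D})\phi$ is supported within distance $|t|$ of the support of $\phi$.

\begin{lemma}\label{lem:jackson}
Let $r$ be a resolution with $J\ne\emptyset$, and let $s=\sum_{j\in J}1/r_j$. There is a lower set $\Lambda$ of multi-indices supported in $J$, with
\[
\#\Lambda\le\prod_{j\in J}(68/r_j)^d,\qquad\max_{\alpha\in\Lambda}|\alpha|\le24ds,
\]
and a positive linear map $H\mapsto P_H\in\mathrm{span}\{\z^\alpha:\alpha\in\Lambda\}$ on $C^0(\cK)$ that fixes constants and satisfies $\|H-P_H\|_\infty\le6\,\Omega(H,r)$.
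\end{lemma}

\begin{proof}
{\it Step 1: lifting.} Write $\Omega=\Omega(H,r)$ and $m=\#J$. Let $\mathcal M=(S^d)^J$ carry its uniform probability measure, where $S^d\subset\R^{d+1}$ is the unit sphere with geodesic distance $\theta$. Let $\pi:\mathcal M\to\cK$ delete the last coordinate in each factor and put zeros at the lags outside $J$. Set $F=H\circ\pi$ and
\[
\rho_x(y)=\max_{j\in J}\theta(x_j,y_j)/r_j.
\]
Cutting the segment from $\pi x$ to $\pi y$ into $\lceil\rho_x(y)\rceil$ equal parts gives
\begin{equation}\label{eq:osc}
|F(x)-F(y)|\le(1+\rho_x(y))\,\Omega.
\end{equation}
For $j\in J$ define
\[
b_j=\frac1{2m}+\frac1{2sr_j},\qquad a_j=\frac{\sqrt{b_j}\,r_j}d.
\]
Then $\sum_jb_j=1$ and $a_j\le r_j$. With $\Delta_j$ the Laplace--Beltrami operator of the $j$th sphere, $\mathcal D=-\sum_ja_j^2\Delta_j$ is the Laplacian of the product metric whose distance is $(\sum_j\theta(x_j,y_j)^2/a_j^2)^{1/2}$. The function $\rho_x$ is $1$-Lipschitz for this distance.

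{\it Step 2: a localized function of bounded energy.} Let $\phi_x$ be the $L^2$-normalization of
\[
y\mapsto\prod_{j\in J}\big(1-\theta(x_j,y_j)/r_j\big)_+^d.
\]
It is Lipschitz and supported in $\{\rho_x\le1\}$. The Rayleigh quotient of its $j$th factor on $S^d$ is
\[
\frac{d^2}{r_j^2}\cdot\frac{\int_0^1(1-t)^{2d-2}\sin^{d-1}(r_jt)\,dt}{\int_0^1(1-t)^{2d}\sin^{d-1}(r_jt)\,dt}.
\]
The function $(1-t)^{-2}$ increases and $(\sin(r_jt)/t)^{d-1}$ does not. By Chebyshev's integral inequality for the weight $(1-t)^{2d}t^{d-1}$, the ratio of integrals is at most
\[
\frac{\int_0^1(1-t)^{2d-2}t^{d-1}dt}{\int_0^1(1-t)^{2d}t^{d-1}dt}=\frac{3d(3d-1)}{2d(2d-1)}\le3.
\]
Hence $\|\sqrt{\mathcal D}\phi_x\|_2^2\le3\sum_jb_j=3$.

{\it Step 3: removing high frequencies.} Let $U$ be a random variable with density proportional to $(\sin(3t/2)/t)^4$. Its characteristic function $\chi(v)=\E\cos(Uv)$ vanishes for $|v|\ge6$. From $\int_\R t^{-2}\sin^4t\,dt=\pi/2$ and $\int_\R t^{-4}\sin^4t\,dt=2\pi/3$ we get $\E U^2=1/3$, so $\chi(v)\ge1-v^2/6$. Put
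\[
\psi_x=\chi(\sqrt{\mathcal D})\phi_x=\E\big[\cos(U\sqrt{\mathcal D})\phi_x\big].
\]
By Step 2, $\|\psi_x\|_2\ge\langle\psi_x,\phi_x\rangle\ge1/2$. The function $\cos(t\sqrt{\mathcal D})\phi_x$ has norm at most one and, by finite propagation speed, is supported in $\{\rho_x\le1+|t|\}$. Minkowski's inequality yields $\|\rho_x\psi_x\|_2\le1+\E|U|\le2$. Define
\[
QF(x)=\|\psi_x\|_2^{-2}\int_{\mathcal M}F(y)\psi_x(y)^2\,dy.
\]
By \eqref{eq:osc} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Q}
|F(x)-QF(x)|\le\Big(1+\frac{\|\rho_x\psi_x\|_2}{\|\psi_x\|_2}\Big)\Omega\le5\,\Omega.
\end{equation}

{\it Step 4: $QF$ is a polynomial.} Expand $\phi_x(y)$ in the products $\prod_jZ_{k_j}(\langle x_j,y_j\rangle)$ of zonal harmonics, where $Z_k$ is a polynomial of degree $k$. The coefficients do not depend on $x$. Each product is an eigenfunction of $\mathcal D$ with eigenvalue $\sum_ja_j^2k_j(k_j+d-1)$. It can therefore occur in $\psi_x$ only if $\sum_jb_jr_j^2k_j^2\le36d^2$, and then $\sum_jb_jr_jk_j\le6d$ by Cauchy--Schwarz. Since $\|\psi_x\|_2$ is independent of $x$, the function $QF$ is a combination of monomials in $x$ whose degrees $k_j$ in the blocks $x_j$ satisfy $\sum_jb_jr_jk_j\le12d$.

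The operator $Q$ commutes with the reflection of the last coordinate of any factor, and $F$ is invariant under these reflections. Averaging over them leaves only even powers of the last coordinates. Substituting $x_{j,d+1}^2=1-\|z_j\|^2$ gives $QF=P_H\circ\pi$, where $P_H$ has exponents in the lower set
\[
\Lambda=\Big\{\alpha\text{ supported in }J:\sum_jb_jr_j|\alpha_j|\le12d\Big\}.
\]
The map $H\mapsto P_H$ is linear and positive and fixes constants. Setting the lags outside $J$ to zero changes $H$ by at most $\Omega$, so \eqref{eq:Q} gives $\|H-P_H\|_\infty\le6\,\Omega$.

{\it Step 5: counting.} The two summands in $b_j$ show that each $\alpha\in\Lambda$ satisfies $\sum_jr_j|\alpha_j|\le24dm$ and $|\alpha|\le24ds$. Sum $\exp(dm-\sum_jr_j|\alpha_j|/24)$ over all $\alpha$ supported in $J$. Using $(1-e^{-t})^{-1}\le1+1/t$, we obtain
\[
\#\Lambda\le\prod_{j\in J}\Big(\frac e{1-e^{-r_j/24}}\Big)^d\le\prod_{j\in J}\Big(\frac{25e}{r_j}\Big)^d.
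\]
Finally, $25e<68$.
\end{proof}

Expanding the geometric series in \eqref{eq:K} gives $K(\z,\z')=\sum_\alpha c_\alpha\z^\alpha(\z')^\alpha$, with
\[
c_\alpha=\frac{\lambda^{2\ell_\alpha}\tau^{2|\alpha|}}{1-\lambda^2}\prod_j\frac{|\alpha_j|!}{\alpha_j!},
\]
where $\ell_\alpha$ is the least $k\ge0$ such that $\alpha_j=0$ for $j\ge k$. Thus $(\sqrt{c_\alpha}\,\z^\alpha)_\alpha$ is a feature map, and
\begin{equation}\label{eq:coef}
\Big\|\sum_\alpha p_\alpha\z^\alpha\Big\|_\HH^2\le\sum_\alpha p_\alpha^2/c_\alpha.
\end{equation}

\begin{lemma}\label{lem:poly}
Let $P$ be a polynomial in $m$ lags, all smaller than $\ell$, of degree at most $D$, where $D\ge dm+2$. Then
\[
\|P\|_\HH\le\tfrac12\sqrt{1-\lambda^2}\,\lambda^{-\ell}(32/\tau)^D\|P\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $\zeta=\mathbf x+i\mathbf y$ have its $m$ blocks on the unit sphere of $\mathbb C^d$. The polynomial $(t,t')\mapsto P((t\mathbf x+t'\mathbf y)/2)$ is bounded by $\|P\|_\infty$ on $[-1,1]^2$. By Bernstein's inequality, a univariate polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ is bounded at $t\in\mathbb C$ by $\max_\pm|t\pm\sqrt{t^2-1}|^D$. Applying this at $t=2$ and $t'=2i$ gives
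\[
|P(\zeta)|\le(2+\sqrt3)^D(2+\sqrt5)^D\|P\|_\infty\le16^D\|P\|_\infty.
\]
For the uniform probability measure on the unit sphere of $\mathbb C^d$, the monomials are orthogonal, and the one with exponent $\beta$ has squared norm
\[
\frac{(d-1)!\,\beta!}{(d-1+|\beta|)!}\ge2^{-|\beta|-d}\frac{\beta!}{|\beta|!}.
\]
Write $P=\sum p_\alpha\z^\alpha$ and integrate $|P|^2$ over the product of $m$ such spheres. This yields
\[
\sum_\alpha p_\alpha^2\prod_j\frac{\alpha_j!}{|\alpha_j|!}\le2^{D+dm}16^{2D}\|P\|_\infty^2\le\frac{32^{2D}}4\|P\|_\infty^2.
\]
The claim follows from \eqref{eq:coef}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

The section $K_{\mathbf 0}$ is the constant $1/(1-\lambda^2)$. If $J$ is empty, $AH=H(\mathbf 0)$ has the required properties. Otherwise take $\Lambda$ and $P_H$ from Lemma~\ref{lem:jackson}, and let $\Pi=\mathrm{span}\{\z^\alpha:\alpha\in\Lambda\}$.

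For $\mathbf x$ supported in $J$ we have $K_{\mathbf x}=\sum_\alpha\mathbf x^\alpha c_\alpha\z^\alpha$. By \eqref{eq:coef}, $\|c_\alpha\z^\alpha\|_\HH^2\le c_\alpha\le d^{|\alpha|}/(1-\lambda^2)$. Hence $\mathbf x\mapsto K_{\mathbf x}$ is an analytic $\HH$-valued function of finitely many variables near zero, and its difference quotients converge to its derivatives. For small $h>0$, define a linear map $S_h:\Pi\to\HH$ by
\[
S_h\z^\alpha=\frac1{c_\alpha\,\alpha!\,h^{|\alpha|}}\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta K_{h\beta}.
\]
Then $S_h1=1$, and $S_h\z^\alpha\to\z^\alpha$ as $h\to0$, in $\HH$ and hence uniformly. Because $\Lambda$ is lower, the range of $S_h$ lies in the span of the $\#\Lambda$ sections $K_{h\beta}$, $\beta\in\Lambda$. Because $\Pi$ is finite-dimensional, for each $\eta>0$ there is $h$ such that both the uniform norm and the $\HH$-norm of $S_hP-P$ are at most $\eta\|P\|_\infty$ for all $P\in\Pi$.

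Put $AH=S_hP_H$ and apply this to $P=P_H-H(\mathbf 0)$. By positivity of $H\mapsto P_H$, both norms of $AH-P_H$ are at most $\eta\|H-H(\mathbf 0)\|_\infty$. Subdividing segments as in \eqref{eq:osc}, we have
\[
\|H-H(\mathbf 0)\|_\infty\le\min\{2\|H\|_\infty,\lceil s\rceil\,\Omega(H,r)\}.
\]
For $\eta\le1/\lceil s\rceil$ we obtain \eqref{eq:err}. Lemma~\ref{lem:poly} with $D=24ds$, together with $32/\tau\le(2/\tau)^5$, bounds $\|P_H\|_\HH$ by half the right side of \eqref{eq:norm}. So \eqref{eq:norm} holds once also $\eta\le\sqrt{1-\lambda^2}/4$. Neither condition depends on $H$. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sections}}\label{app:sections}

\noindent{\bf (i)} Choose $N$ with $\nu(\mathbf 1_{\{j\ge N\}})\le e_n$. By monotonicity of $\nu$, truncating the centers of an optimal cover gives a cover of $B^N$ by $n$ sets $\{\mathbf x\in B^N:\|\mathbf x-\mathbf y\|_\nu\le e_n\}$ with $\mathbf y\in B^N$. One of them has at least the fraction $1/n$ of the volume. Let $\mathbf y$ be its center, let $X$ be uniformly distributed on it, and put $\rho_j=\E\|X_j-y_j\|>0$ for $j<N$. Convexity of $\nu$ gives $\nu(\rho)\le e_n$.

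Set $r_j=\min\{1,68e\rho_j\}$ for $j<N$ and $r_j=1$ otherwise. Then $\nu(r)\le(68e+1)e_n\le186e_n$, so
\[
\Omega(H,r)\le\omega_\nu(H,186e_n).
\]
The density of $X$ with respect to the uniform law on $B^N$ is at most $n$, and $\int_{\R^d}e^{-t\|x\|}dx=d!\,t^{-d}\,\mathrm{vol}(B)$. With $J=\{j:r_j<1\}$, Jensen's inequality gives
\begin{align*}
e^{-d\,\#J}&\le\E\exp\Big(-\sum_{j\in J}\frac{d\,\|X_j-y_j\|}{\rho_j}\Big)\\
&\le n\prod_{j\in J}d!\,(\rho_j/d)^d\le n\prod_{j\in J}\rho_j^d.
\end{align*}
Therefore $\prod_{j\in J}(68/r_j)^d=\prod_{j\in J}(e\rho_j)^{-d}\le n$, and Proposition~\ref{prop} applies.

\medskip\noindent{\bf (ii)} We first record a construction used in all the lower bounds. Call a set {\bfi $\delta$-separated} if its points are at mutual distances greater than $\delta$. If $\mathcal X\subset\cK$ is $\delta$-separated, $0<\delta\le2$, and $s_{\mathbf x}=\pm1$, then
\begin{equation}\label{eq:bump}
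H(\z)=\sum_{\mathbf x\in\mathcal X}s_{\mathbf x}\big(\delta/2-\|\z-\mathbf x\|_\nu\big)_+
\end{equation}
belongs to $\Lip_\nu$, and $H(\mathbf x)=s_{\mathbf x}\delta/2$. Indeed, the summands are $1$-Lipschitz with disjoint supports. If $\z,\z'$ lie in the supports for $\mathbf x\ne\mathbf x'$, then
\[
|H(\z)-H(\z')|\le\delta-\|\z-\mathbf x\|_\nu-\|\z'-\mathbf x'\|_\nu\le\|\z-\z'\|_\nu.
\]

Now let $\delta<e_n$. The $\delta$-balls around a maximal $\delta$-separated set cover $\cK$, so this set has more than $n$ points. It thus carries a signed measure $\sigma$ of total variation one that annihilates $\mathcal V$. Use the signs of $\sigma$ in \eqref{eq:bump}. For all $f\in\mathcal V$,
\[
\|H-f\|_\infty\ge\int(H-f)\,d\sigma=\delta/2.
\]
Let $\delta\uparrow e_n$. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:readout}}\label{app:readout}

\noindent{\bf (i)} Apply Proposition~\ref{prop} with $\delta=\eps/7$, $r_j=\min\{1,\delta/w_j\}$, and $\ell=\ell(\delta)$. Then $\Omega(H,r)\le\delta$ on $\Lip_w$. The number of sections is at most $V(\delta/68)$, and $\lambda^{-\ell}(2/\tau)^{120ds}\le e^{\Gamma(\delta/120)}$.

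\medskip\noindent{\bf (ii)} For independent inputs that are uniform on $B$, a $\|\cdot\|_w$-ball of radius $\delta$ has probability at most $1/V(\delta)$. Consequently,
\begin{equation}\label{eq:cover}
\text{covering $\cK$ takes at least $V(\delta)$ balls of radius $\delta$.}
\end{equation}
If an $n$-dimensional space achieves accuracy $\eps$, then $e_n\le2\eps$ by Theorem~\ref{thm:sections}(ii), so $n\ge V(2\eps)$. The second claim needs a lemma.

\begin{lemma}\label{lem:dual}
For each $\mu\ge1$ there is a signed measure $\sigma$ of total variation one and total mass zero, carried by a $1/(60\mu)$-separated subset of $\frac12B$, such that
\[
I(\sigma):=\iint\frac{d\sigma(x)\,d\sigma(y)}{1-\tau^2\langle x,y\rangle}\le(\tau/2)^{18d\mu}.
\]
\end{lemma}

\begin{proof}
By comparison of volumes, a maximal $1/(60\mu)$-separated subset of $\frac12B$ has at least $(30\mu)^d$ points. The polynomials of degree at most $k=\lfloor10d\mu\rfloor$ form a space of dimension $\binom{k+d}d\le(11e\mu)^d<(30\mu)^d$. Hence some $\sigma$ of total variation one on that set annihilates them. As $|\langle x,y\rangle|\le1/4$ there,
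\[
I(\sigma)\le\sum_{i>k}(\tau/2)^{2i}\le\tfrac43(\tau/2)^{20d\mu}\le(\tau/2)^{18d\mu}.\qedhere
\]
\end{proof}

Let $\delta=240\eps$ and $\ell=\ell(\delta)\ge1$. For $j<\ell$, let $\sigma_j$ be given by the lemma with $\mu_j=w_j/\delta$. Regard $\sigma=\sigma_0\otimes\cdots\otimes\sigma_{\ell-1}$ as a measure on $\cK$. It has total variation one, and its atoms are $4\eps$-separated because $w_j/(60\mu_j)=4\eps$. By \eqref{eq:bump}, some $H\in\Lip_w$ has $\int H\,d\sigma=2\eps$. If $f\in\HH$ and $\|H-f\|_\infty\le\eps$, then
\[
\eps^2\le\Big(\int f\,d\sigma\Big)^2\le\|f\|_\HH^2\iint K\,d\sigma\,d\sigma.
\]
The terms of \eqref{eq:K} with $k<\ell$ do not involve the lag $\ell-1$ and integrate to zero. The others give
\[
\iint K\,d\sigma\,d\sigma=\frac{\lambda^{2\ell}}{1-\lambda^2}\prod_{j<\ell}I(\sigma_j),
\]
where each $I(\sigma_j)$ is nonnegative. Hence
\[
\|f\|_\HH\ge\eps\sqrt{1-\lambda^2}\,\lambda^{-\ell}\prod_{j<\ell}(2/\tau)^{9d\mu_j}.
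\]
Since $(2/\tau)^{8d\mu_0}\ge256^{\mu_0}\ge240\mu_0=1/\eps$, the right side is at least $\sqrt{1-\lambda^2}\,e^{\Gamma(\delta)}$. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:G}}\label{app:G}

Iteration of \eqref{eq:G} gives
\[
G_m(\z,\z')=\sum_{k\ge0}\frac{G_{m-1}(T^k\z,T^k\z')}{2^{k+1}}\prod_{j<k}g_m(z_j,z_j').
\]
By induction, $G_m$ is the convex combination, with weights $2^{-m-\ell}$, of the product kernels
\[
G'(\z,\z')=\prod_{j<\ell}g_{m_j}(z_j,z_j'),
\]
where $\ell\ge0$ and $m\ge m_0\ge\cdots\ge m_{\ell-1}\ge1$. So $G$ is a continuous kernel with unit diagonal. For $\ell\ge1$, the kernel $G'$ has weight at least $2^{-2m_0-\ell-1}$ in $G$, and therefore
\begin{equation}\label{eq:dom}
\|f\|_G^2\le2^{2m_0+\ell+1}\|f\|_{G'}^2.
\end{equation}

Take $\ell=\ell(\eps)$ and $m_j=\lceil\log_2(w_j/\eps)\rceil$. Let $C(\z)=\prod_{j<\ell}(z_j+2^{-m_j}B)$ and let $v$ be its volume. Then $v^{-1/2}\mathbf 1_{C(\z)}\in L^2(\R^{d\ell})$ is a feature map for $G'$. Given $H\in C^0(\cK)$, let $\widetilde H(\mathbf y)$ be the value of $H$ after each block of $\mathbf y\in\R^{d\ell}$ is replaced by its nearest point in $B$. Let $f(\z)$ be the mean of $\widetilde H$ over $C(\z)$. The nearest point map is $1$-Lipschitz, $w_j2^{-m_j}\le\eps$ for $j<\ell$, and $w_j\le\eps$ for $j\ge\ell$. Hence $\|H-f\|_\infty\le\omega_w(H,\eps)$.

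The restriction of $v^{-1/2}\widetilde H$ to $\prod_{j<\ell}(1+2^{-m_j})B$ is a readout for $f$, so
\[
\|f\|_{G'}^2\le\|H\|_\infty^2\prod_{j<\ell}(1+2^{m_j})^d\le\|H\|_\infty^2\prod_{j<\ell}(3w_j/\eps)^d.
\]
Together with \eqref{eq:dom} and $2^{m_0}\le2/\eps$, this proves \eqref{eq:RG}. Letting $\eps\to0$ proves universality.

For \eqref{eq:RL}, let $\mathbf x^1,\ldots,\mathbf x^N$ be a maximal $4\eps$-separated set. By \eqref{eq:cover}, $N\ge V(4\eps)$. The average of $\|\sum_is_iL_{\mathbf x^i}\|_L^2$ over all signs $s_i$ is at most $N$. Fix signs for which it is at most $N$ and use them in \eqref{eq:bump}. If $\|H-f\|_\infty\le\eps$, then
\[
N\eps\le\sum_is_if(\mathbf x^i)\le\sqrt N\,\|f\|_L,
\]
which gives \eqref{eq:RL}.

Finally, $w_j\ge e^{-bj}$ implies $\ell(\delta)\ge b^{-1}\log(1/\delta)$, and so $V(e^{-5b}\delta)\ge\delta^{-5}V(\delta)$ for $\delta<1$. With $\delta=\eps/6$, inequality \eqref{eq:RL} yields
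\[
R_L(e^{-5b}\eps/24)^2\ge\frac{6^5e^{-10b}}{24^2\eps^3}V(\eps/6).
\]
For $\eps\le e^{-10b}$ this exceeds the right side of \eqref{eq:RG}. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:forecast}}\label{app:forecast}

\noindent{\bf (i)} Let $\delta=\delta_n/4$ and $\ell=\ell(\delta_n)\ge1$. Call a time $t$ {\it new} if $\|\z^t-\z^i\|_w>\delta$ for all $1\le i<t$. Draw the inputs independently and uniformly from $B$, and put $u_i=0$ for $i\le0$. For $i<t$, the event $\|\z^t-\z^i\|_w\le\delta$ forces each $u_{t-j}$ to lie within $\delta/w_j$ of the earlier input $u_{i-j}$. By successive conditioning, its probability is at most $\prod_{j<\min\{t,\ell\}}(\delta/w_j)^d$. This is at most $1/(4n)$ if $t\ge\ell$ and at most $4^{-t}$ otherwise, hence always at most $1/(4t)$. So each $t$ is new with probability at least $3/4$, and we can fix inputs with at least $3n/4$ new times.

The histories at new times are $\delta$-separated. Use them in \eqref{eq:bump} with independent uniform signs, and take zero noise. If $t$ is new, its sign has no effect on $Y_1,\ldots,Y_{t-1}$, so the mean squared error at $t$ is at least $\delta^2/4$. Thus $\mathcal E_n^2\ge3\delta_n^2/256\ge\delta_n^2/100$.

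\medskip\noindent{\bf An oracle inequality.} Suppose that $L(\z,\z)\le\kappa_L^2\le\gamma$ on $\cK$. We claim that, for every $f$ in the RKHS of $L$, the average mean squared error of the ridge forecaster is at most
\begin{equation}\label{eq:oracle}
2\|H-f\|_\infty^2+2\gamma\|f\|_L^2/n+\kappa_L^2/\gamma.
\end{equation}
This is a consequence of the identity in~\cite{ZK}; we give a direct argument. Strong convexity and the reproducing property imply
\[
\mathcal J_{t-1}(f)\ge\min\mathcal J_{t-1}+\frac\gamma{\kappa_L^2}\big(f(\z^t)-\widehat Y_t\big)^2.
\]
Adding $(f(\z^t)-Y_t)^2$ and minimizing gives
\[
\min\mathcal J_t\ge\min\mathcal J_{t-1}+\frac{(\widehat Y_t-Y_t)^2}{1+\kappa_L^2/\gamma}.
\]
Hence $\sum_t(\widehat Y_t-Y_t)^2\le(1+\kappa_L^2/\gamma)\mathcal J_n(f)$. Take expectations, in which the cross terms with the noise vanish, and subtract $\sum_t\E\xi_t^2\le n$ from both sides. This proves \eqref{eq:oracle}.

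\medskip\noindent{\bf (ii)} Put $v(x)=\log V(e^{-x})$ for $x>0$. With $\ell=\ell(e^{-x})\ge x/b$, this piecewise linear function satisfies $v'=d\ell$ almost everywhere and $v\le d\ell x\le db\ell^2$. It follows that
\[
v(x)\ge\frac{dx^2}{2b},\qquad(\sqrt v)'\ge\frac12\sqrt{d/b}.
\]
At $x_n=\log(1/\delta_n)$, the first inequality gives $\gamma\ge\delta_n^{-2}$. Let $a=17b/d$ and $\eps=6e^a\delta_n$. It suffices to show $\mathcal E_n^2\le3\eps^2$. If $\eps\ge1$, take $f=0$ in \eqref{eq:oracle}. Otherwise $x_n>a$, and the second inequality gives
\[
v(x_n)-v(x_n-a)\ge\frac a2\sqrt{d/b}\,\sqrt{\log n}\ge3\log\gamma.
\]
So $V(\eps/6)\le n\gamma^{-3}$. By \eqref{eq:RG} and \eqref{eq:oracle},
\[
\mathcal E_n^2\le2\eps^2+16\gamma^{-2}\eps^{-2}+\gamma^{-1}\le3\eps^2.
\]

\medskip\noindent{\bf (iii)} Theorem~\ref{thm:readout}(i) provides $f$ with $\|H-f\|_\infty\le\eps$ and $\|f\|_\HH^2\le n^{1/4}$. Insert it in \eqref{eq:oracle}.

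\medskip\noindent{\bf (iv)} Let $N=2^k\in(n/4,n/2]$ and fix a unit vector $\mathbf e\in\R^d$. For a word $v\in\{\pm1\}^k$ put
\[
P_v(\z)=\prod_{j<k}\tfrac12\big(1+v_j\langle z_j,\mathbf e\rangle\big).
\]
Lemma~\ref{lem:poly} with $D=dk+2$ gives $\|P_v\|_\HH\le n^C$, where $C>0$ depends only on $d,\lambda,\tau$. We distinguish two cases.

{\it Case $\gamma\le n^{-2C}/16$.} Take $H=0$ and independent uniform signs as noise. Let $u_t=\pm\mathbf e$ follow a de Bruijn cycle, that is, an $N$-periodic sign sequence in which each word of length $k$ occurs once per period. By the normal equations, $\widehat Y_t=\sum_{i<t}a_iY_i$, where $a$ minimizes
\[
\Psi(a)=\Big\|K_{\z^t}-\sum_{i<t}a_iK_{\z^i}\Big\|_\HH^2+\gamma\|a\|^2.
\]
For $t\ge3N/2$, the histories $\z^t$ and $\z^{t-N}$ agree at all lags below $N/2$. Comparing $a$ with the unit vector at $i=t-N$ and using \eqref{eq:K}, we get
\[
\Psi(a)\le2\kappa^2q^{N/2}+\gamma\le n^{-2C}/4
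\]
for $n\ge n_0$. Choose $v$ with $P_v(\z^t)=1$. The reproducing property now gives $\sum_{i<t}a_iP_v(\z^i)\ge1/2$. For $k\le i<t$, the value $P_v(\z^i)$ is one if $N$ divides $t-i$, which happens at most three times, and is zero otherwise. For $i<k$ it lies in $[0,2^{i-k}]$. So $\sum_{i<t}P_v(\z^i)^2\le4$, and $\E\widehat Y_t^2=\|a\|^2\ge1/16$. This holds for at least $n/4$ times $t$, whence $\mathcal E_n\ge1/8$.

{\it Case $\gamma>n^{-2C}/16$.} Take zero noise. Then $\gamma\|f_t\|_\HH^2\le\mathcal J_t(0)\le n$, so $\|f_t\|_\HH\le4n^{C+1}$. Let $\sigma$ be given by Lemma~\ref{lem:dual} with $\mu=\log_2(4\kappa n^{C+1})$, and put $\eps=1/(240\mu)$. Applying \eqref{eq:bump} to the lag zero alone, we obtain $H\in\Lip_w$ that depends only on $z_0$ and has $\int H\,d\sigma=2\eps$. For any history $\z$, formula \eqref{eq:K} gives
\[
\Big\|\int K_{(x,\z)}\,d\sigma(x)\Big\|_\HH^2=\lambda^2I(\sigma)K(\z,\z)\le\kappa^22^{-18\mu}.
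\]
Hence $|\int f_{t-1}(x,\z^{t-1})\,d\sigma(x)|\le2^{-8\mu}\le\eps$. Draw the inputs independently from the probability measure $|\sigma|$. The function $f_{t-1}$ is determined by $u_1,\ldots,u_{t-1}$, so the conditional mean of $|\widehat Y_t-H(\z^t)|$ given these inputs is at least $2\eps-\eps=\eps$. Some input sequence therefore has average squared error at least $\eps^2$, and $\mathcal E_n\ge\eps\ge c/\log n$. \quad$\blacksquare$

\end{document}
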